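\documentclass{amsart}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vol}{\operatorname{vol}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title[Area-minimizing cones and the finite free heat flow]{Area-minimizing cones from the rectangular finite free heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The self-similar solution of the rectangular finite free heat flow sweeps out a minimal cone of real $d\times m$ matrices, those whose squared singular values are proportional to the zeros of a Laguerre polynomial. For $3\le d<m$, we show that this cone is area-minimizing if $m\ge 9$ and unstable if $m\le 8$. More generally, we consider the cone over the minimal principal isotropy orbit of an irreducible symmetric space of rank at least three. It is area-minimizing if the multiplicities of the simple roots add up to at least $8$, and unstable otherwise, with one possible exception: the split space of type $E_8$, which we leave undecided. The main tool is an identity for constrained critical points of the entropy, derived from the formula for the Fisher information.
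\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $M$ be a closed oriented $N$-dimensional submanifold of the unit sphere in a Euclidean space. The cone over $M$ is a minimal submanifold exactly when $M$ is minimal in the sphere. It is called \emph{stable} if the second variation of area is nonnegative for compactly supported variations away from the vertex. It is called \emph{area-minimizing} if its intersection with the unit ball has least mass among compactly supported integral currents with boundary $M$. Area-minimizing cones are the models for singularities in Plateau's problem. The classical example is the cone over $S^k\times S^k$, which is unstable for $k=1,2$ and area-minimizing for $k\ge3$ \cite{BDG, Simons}.

Minimal cones also arise from mean curvature flow, since a minimal submanifold of a sphere moves by dilations and so traces out its own cone. This gives an unexpected source of examples in finite free probability. Cuenca and McSwiggen \cite{CM} recently introduced the \emph{rectangular finite free heat flow}, the evolution
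\[
\partial_t p=-2\big(x\partial_x^2+(n+1)\partial_x\big)p
\]
of a monic polynomial $p(x,t)=\prod_{i=1}^d(x-r_i(t)^2)$. We allow any integer $n\ge0$. They show that the vector $r=(r_1,\dots,r_d)$ follows the gradient of the \emph{rectangular entropy}
\begin{equation}\label{eq:rect-entropy}
H(r)=\sum_{i<j}\log(r_i^2-r_j^2)+(n+1)\sum_i\log r_i .
\end{equation}
They also show that, for $m=n+d+1$, this is the backward mean curvature flow of the manifold of real $d\times m$ matrices with singular values $r$ \cite[Theorem 5.3]{CM}; compare \cite{HIM, LT}. The role of the Gaussian is played by the solution issuing from $x^d$,
\[
G^{[t]}_{n,d}(x)=(-2t)^d\,d!\,L_d^{(n)}(x/2t),
\]
where $L_d^{(n)}$ is the Laguerre polynomial. After rescaling, it attracts every solution with nonnegative roots \cite[Theorem 4.1]{CM}. Its orbits fill out the \emph{Laguerre cone}
\begin{equation}\label{eq:lag-cone}
\cK_{d,m}=\big\{A\in\R^{d\times m}\ \big|\ \det(xI-AA^T)=G^{[t]}_{n,d}(x)\text{ for some }t\ge0\big\},
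\end{equation}
a minimal cone of codimension $d-1$ with an isolated singularity.

\smallskip

In this paper we ask whether the Gaussian solution is also extremal in the sense of Plateau: \emph{is the Laguerre cone area-minimizing?} The same question makes sense for the cone over the minimal principal orbit of the isotropy representation of any symmetric space, and we treat it in that generality.

In rank two these cones are hypersurfaces, and the answer is known from work of Lawson \cite{Lawson}, Ferus--Karcher \cite{FK} and Lawlor \cite{Lawlor}, among others; see \cite{Cui} for a recent account. In particular, $\cK_{2,m}$ is area-minimizing exactly when $m\ge9$, while $\cK_{2,8}$ is stable but not area-minimizing. In higher codimension the main tool is Lawlor's curvature criterion \cite{Lawlor}, together with its equivariant versions \cite{HKT, OS}. These have been applied to many \emph{singular} orbits: isolated adjoint orbits \cite{Kerckhove}, symmetric R-spaces \cite{HKT}, further R-spaces of low rank \cite{OS}, and focal submanifolds of isoparametric hypersurfaces \cite{TZ}. Determinantal varieties form another family of matrix cones that has been studied in this way \cite{CJZ}.

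Lawlor also considered principal orbits of polar actions as a class (see the discussion in \cite{CX}), but we know of no classification in rank three or more. To apply his criterion one needs a lower bound for the volumes of all orbits at a given distance from the minimal one. In rank two there are only two such orbits. In higher rank there is a sphere of them, and the usual bound in terms of the norm of the second fundamental form loses too much near the threshold of stability. Our main contribution is a sharper bound, which comes from the formula for the Fisher information in \cite[Proposition 3.2]{CM} and its extension to root systems.

\subsection{Overview and main results}

In Section \ref{sec:cone} we attach a minimal cone $\cK$ to every irreducible symmetric space of rank at least three. We show that $\cK$ is unstable if $\sigma\le7$, where $\sigma$ is the sum of the multiplicities of the simple roots.

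In Section \ref{sec:entropy} we prove an exact identity for the critical points of the entropy on spheres around its equilibrium. We deduce a lower bound for the volumes of nearby orbits.

In Section \ref{sec:calibration} we turn this bound into a calibration. This gives a numerical criterion for $\cK$ to be area-minimizing, which holds whenever $\sigma\ge9$.

In Section \ref{sec:classification} we treat the borderline value $\sigma=8$ and obtain the main result, Theorem \ref{thm:main}: \emph{for every irreducible symmetric space of rank at least three other than the split space of type $E_8$, the cone $\cK$ is area-minimizing if and only if it is stable, and this happens if and only if $\sigma\ge8$.} We do not decide the excluded case. As a consequence, for $3\le d<m$ the Laguerre cone is area-minimizing exactly when $m\ge9$, whatever the degree $d$.

By a theorem of Thorbergsson \cite{Thorbergsson}, every compact, full, irreducible isoparametric submanifold of codimension at least three in Euclidean space is a principal isotropy orbit. Our result therefore classifies the area-minimizing cones over these submanifolds, up to the one case left open.

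\section{The minimal cone}\label{sec:cone}

This section fixes notation and determines when the cone can be destabilized by an equivariant variation.

\subsection{Orbits and entropy}

Let a compact connected group $G$ act on a Euclidean space $E$ by the isotropy representation of an irreducible symmetric space of rank $d\ge3$. We recall some standard facts \cite{Helgason, Humphreys}. A Cartan subspace $\fa\subset E$ has dimension $d$ and meets all orbits orthogonally. It carries a Weyl group $W$, with Coxeter number $h$. Fix an open Weyl chamber $\cC$, and let $\Phi^+$ be the set of \emph{unit} normals to the reflecting hyperplanes that are positive on $\cC$. We call these the positive roots. Each root $\alpha$ has a $W$-invariant multiplicity $k_\alpha\ge1$, the sum of the multiplicities of the positive restricted roots proportional to it.

The principal orbits are the orbits $G\cdot r$ with $r\in\cC$. They have trivial normal bundle, and their dimension and volume are
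\[
N=\sum_{\alpha\in\Phi^+}k_\alpha,\qquad \vol(G\cdot r)=\mathrm{const}\cdot e^{H(r)},\qquad H(r)=\sum_{\alpha\in\Phi^+}k_\alpha\log\langle\alpha,r\rangle .
\]
We call $H$ the \emph{entropy}. Table \ref{tab:mult} lists all possible multiplicities \cite[Chapter X]{Helgason}. Type $B_d$ includes types $C_d$ and $BC_d$, and there $(k_1,k_0)$ denotes the multiplicities of $(e_i\pm e_j)/\sqrt2$ and of $e_i$. Real $d\times m$ matrices with $m=n+d+1$ have type $B_d$ and multiplicities $(1,n+1)$, so that $H$ is \eqref{eq:rect-entropy} up to a constant.

\begin{table}[ht]
\begin{tabular}{lll}
type & $h$ & multiplicities\\ \hline
$A_d$ & $d+1$ & $1,\ 2,\ 4$\\
$B_d$ & $2d$ & $(1,j),\ (2,2j-1),\ (4,4j-1)$ for $j\ge1$;\\
 & & $(2,2),\ (4,1),\ (4,5)$; and $(8,1)$ if $d=3$\\
$D_d$, $d\ge4$ & $2d-2$ & $1,\ 2$\\
$E_6,E_7,E_8$ & $12,18,30$ & $1,\ 2$\\
$F_4$ & $12$ & $(1,1),\ (1,2),\ (1,4),\ (1,8),\ (2,2)$
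\end{tabular}
\medskip
\caption{Multiplicities in rank $d\ge3$.}\label{tab:mult}
\end{table}

Counting the roots in each $W$-orbit gives
\begin{equation}\label{eq:sigma}
N=\frac{\sigma h}{2},\qquad\text{where}\quad \sigma=\sum_{\alpha\text{ simple}}k_\alpha .
\end{equation}

The function $H(r)-|r|^2/2$ is strictly concave on $\cC$, and it tends to $-\infty$ at the walls and at infinity. It therefore has a unique critical point $r^*$. Writing $a_\alpha=\langle\alpha,r^*\rangle$, we have
\begin{equation}\label{eq:equilibrium}
r^*=\sum_{\alpha\in\Phi^+}\frac{k_\alpha}{a_\alpha}\,\alpha,\qquad |r^*|^2=N .
\end{equation}
The orbit $M=G\cdot(r^*/\sqrt N)$ is the unique principal orbit that is minimal in the unit sphere. We write $\cK$ for the cone over $M$.

The curve $\sqrt{2t}\,r^*$ is the self-similar solution of $\dot r=\nabla H(r)$. For real rectangular matrices, \eqref{eq:equilibrium} says that the numbers $(r_i^*)^2$ are the zeros of $L_d^{(n)}$, so $\cK$ is the Laguerre cone \eqref{eq:lag-cone}.

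We will need the following expression for the \emph{Fisher information}:
\begin{equation}\label{eq:fisher}
|\nabla H(r)|^2=\sum_{\alpha\in\Phi^+}\frac{k_\alpha^2}{\langle\alpha,r\rangle^2},\qquad r\in\cC .
\end{equation}
In the rectangular case this is \cite[Proposition 3.2]{CM}. In general, the cross terms in the square cancel by Dunkl's identity \cite[Proposition 1.7(1)]{Dunkl}.

\subsection{Linearization and instability}

Let $P=-D^2H(r^*)$, so that
\[
P\xi=\sum_{\alpha\in\Phi^+}\frac{k_\alpha\langle\alpha,\xi\rangle}{a_\alpha^2}\,\alpha,\qquad Pr^*=r^* .
\]
The spectrum of $P$ is known from the theory of Calogero--Moser equilibria \cite{CS}. We include a short proof, based on the fact that the flow is polynomial on the invariants \cite[Theorem 3.4]{LT}.

\begin{lemma}\label{lem:spectrum}
The eigenvalues of $P+I$ are the degrees of $W$. In particular, the largest eigenvalue of $P$ is $h-1$.
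\end{lemma}

\begin{proof}
Homogeneous basic invariants $p_1,\dots,p_d$ are local coordinates at $r^*$. The function $\langle\nabla H,\nabla p_j\rangle$ is an invariant polynomial of degree $\deg p_j-2$, and hence a polynomial in those $p_i$ of smaller degree than $p_j$. In these coordinates, the linearization of the vector field $r-\nabla H(r)$ at its zero $r^*$ is therefore triangular, with diagonal entries $\deg p_j$. In linear coordinates it is $I+P$.
\end{proof}

The next argument is the equivariant form of Simons' computation \cite{Simons}.

\begin{proposition}\label{prop:unstable}
If $\sigma\le7$, then $\cK$ is unstable.
\end{proposition}

\begin{proof}
Let $\xi$ be a unit eigenvector of $P$ with eigenvalue $h-1$. Since $h>2$, it is orthogonal to $r^*$. For $\psi\in C_c^\infty(0,\infty)$, deform $\cK$ to the union of the orbits through the curve $\gamma(\rho)=\rho r^*+\epsilon\psi(\rho)\xi$. The area is a constant times $\int e^{H(\gamma)}|\gamma'|\,d\rho$, and its second derivative at $\epsilon=0$ is a positive multiple of
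\[
\int_0^\infty\Big(\psi'(\rho)^2-N(h-1)\frac{\psi(\rho)^2}{\rho^2}\Big)\rho^N\,d\rho .
\]
The sharp constant in Hardy's inequality for the weight $\rho^N$ is $(N-1)^2/4$. So the integral is negative for some $\psi$ as soon as $(N-1)^2<4N(h-1)$, which holds when $N\le4h-3$. If $h\ge6$, then $N\le7h/2\le4h-3$ by \eqref{eq:sigma}. If $h<6$, the type is $A_3$ or $A_4$, where $\sigma\le7$ forces $\sigma\le6$, and then $N\le3h\le4h-3$.
\end{proof}

\section{Entropy estimates}\label{sec:entropy}

We now bound the loss of entropy at a given distance from $r^*$. The estimate depends on the root system only through $h$ and the numbers
\[
c_\alpha=k_\alpha/a_\alpha^2,\qquad \alpha\in\Phi^+,
\]
which measure how close $r^*$ is to the walls.

\subsection{Distance to the walls}

\begin{lemma}\label{lem:walls}
We have $c_\alpha\le h/2$ for all $\alpha\in\Phi^+$. If $\alpha$ is not simple, then $c_\alpha\le2h/5$. This improves to $c_\alpha\le h/4$ if all multiplicities are equal, or if the type is $B_d$ with $k_1=1$.
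\end{lemma}

\begin{proof}
Fix $\alpha\in\Phi^+$. The reflection $s_\alpha$ groups the root lines that are neither parallel nor orthogonal to $\alpha$ into pairs. Represent each pair by unit vectors $\beta$ and $\beta'=s_\alpha\beta$ with $\gamma=\langle\alpha,\beta\rangle>0$, and extend the notation $a_\beta$, $k_\beta$ to negative roots. Then $\langle\alpha,\beta'\rangle=-\gamma$ and $a_\beta-a_{\beta'}=2\gamma a_\alpha$. Taking the inner product of \eqref{eq:equilibrium} with $\alpha/a_\alpha$ gives
\[
c_\alpha=1+\sum_{\text{pairs}}\frac{2k_\beta\gamma^2}{a_\beta a_{\beta'}} .
\]
On the other hand, $\langle P\alpha,\alpha\rangle=c_\alpha+\sum_{\text{pairs}}k_\beta\gamma^2(a_\beta^{-2}+a_{\beta'}^{-2})$. Combining these with Lemma \ref{lem:spectrum}, we obtain
\begin{equation}\label{eq:pairs}
2c_\alpha+\sum_{\text{pairs}}k_\beta\gamma^2\Big(\frac1{a_\beta}-\frac1{a_{\beta'}}\Big)^2=\langle P\alpha,\alpha\rangle+1\le h .
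\end{equation}
This proves the first claim.

If $\alpha$ is not simple, then $s_\alpha$ makes some positive root $\beta\ne\alpha$ negative. For this pair, $a_\beta+|a_{\beta'}|=2\gamma a_\alpha$, so $1/a_\beta+1/|a_{\beta'}|\ge2/(\gamma a_\alpha)$. Hence \eqref{eq:pairs} gives
\[
(2+4k_\beta/k_\alpha)\,c_\alpha\le h .
\]
Except when $\alpha=e_i$ in type $B_d$, Table \ref{tab:mult} shows that $k_\alpha\le8$, and in the two special situations we have $k_\alpha\le k_\beta$. The claims follow for such $\alpha$.

Finally, in type $B_d$, equation \eqref{eq:equilibrium} reads
\[
1=c_{e_i}+\sum_{j\ne i}\frac{2k_1}{(r_i^*)^2-(r_j^*)^2}.
\]
Summing over $i$ gives $\sum_ic_{e_i}=d$. The largest term belongs to the simple root $e_d$, so each of the others is at most $d/2=h/4$.
\end{proof}

\subsection{An identity for constrained critical points}

For $\delta\in\fa$ with $r^*-\delta\in\cC$, put
\[
\lambda_\alpha=\frac{\langle\alpha,\delta\rangle}{a_\alpha}<1,\qquad w_\alpha=\frac{\lambda_\alpha}{1-\lambda_\alpha},\qquad u(\delta)=H(r^*)-H(r^*-\delta)-\langle r^*,\delta\rangle .
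\]
Then $\nabla u(\delta)=\nabla H(r^*-\delta)-r^*$ and $D^2u(0)=P$. The following identity is the heart of the paper. Its left-hand side is controlled by the spectrum of $P$, while on its right-hand side only the nearest walls can contribute positively.

\begin{proposition}\label{prop:identity}
Suppose that $\nabla u(\delta)=\mu\delta$ for some $\mu\in\R$, and let $\nu=\mu+1$. Then
\begin{equation}\label{eq:identity}
|(\mu-P)\delta|^2=\sum_{\alpha\in\Phi^+}c_\alpha\langle\alpha,\delta\rangle^2\,w_\alpha^2\,\big[c_\alpha(5+2w_\alpha)-2\nu\big].
\end{equation}
\end{proposition}

\begin{proof}
For $z$ in a neighborhood of $[0,1]$, consider the smooth function
\[
J(z)=\big|z^{-1}\nabla u(z\delta)-\mu\delta\big|^2 .
\]
We have $J(0)=|(\mu-P)\delta|^2$. By hypothesis, $J(1)=J'(1)=0$.

Expanding $|\nabla H(r^*-z\delta)-r^*|^2$ with the help of \eqref{eq:fisher} gives
\[
|\nabla u(z\delta)|^2=\sum_\alpha k_\alpha\Big[\frac{c_\alpha}{(1-z\lambda_\alpha)^2}-\frac2{1-z\lambda_\alpha}+1\Big].
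\]
The left-hand side is $O(z^2)$, so we may subtract from each summand its Taylor polynomial of degree one in $z$. This yields
\[
z^{-2}|\nabla u(z\delta)|^2=\sum_\alpha k_\alpha\lambda_\alpha^2\Big[\frac{c_\alpha}{(1-z\lambda_\alpha)^2}+\frac{2c_\alpha-2}{1-z\lambda_\alpha}\Big].
\]
Since also $z^{-1}\langle\nabla u(z\delta),\delta\rangle=\sum_\alpha k_\alpha\lambda_\alpha^2/(1-z\lambda_\alpha)$, we find
\[
J(z)=\mu^2|\delta|^2+\sum_\alpha k_\alpha\lambda_\alpha^2\Big[\frac{c_\alpha}{(1-z\lambda_\alpha)^2}+\frac{2(c_\alpha-\nu)}{1-z\lambda_\alpha}\Big].
\]
Now apply the functional $\varphi\mapsto\varphi(0)-\varphi(1)+\varphi'(1)$. It sends $J$ to $J(0)$ and constants to zero. It sends $(1-z\lambda_\alpha)^{-1}$ to $w_\alpha^2$, and $(1-z\lambda_\alpha)^{-2}$ to $3w_\alpha^2+2w_\alpha^3$. As $k_\alpha\lambda_\alpha^2=c_\alpha\langle\alpha,\delta\rangle^2$, the result is \eqref{eq:identity}.
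\end{proof}

\subsection{A lower bound for the entropy}

From here on we use one of two sets of constants. All decimals in this table are exact.
\begin{equation}\label{eq:constants}
\begin{array}{c|cccccccc}
 & b & \eta & \vartheta & \kappa & \varepsilon & p & q & N_0\\ \hline
\mathrm{I} & 0.12 & 0.019 & 2/5 & 3 & 0.062 & 1.8 & 0.32 & 20\\
\mathrm{II} & 0.27 & 0.007 & 1/4 & 3.06 & 0.021 & 1.75 & 0.28 & 36
\end{array}
\end{equation}
In this subsection we need only the following properties, which hold in both rows:
\begin{equation}\label{eq:const-props}
5\vartheta\le2,\qquad \vartheta(2+b)\le1-b,\qquad \Big(\frac12-b-\eta-\frac{b^2}2\Big)^2\le4\eta(1-b)(2-b).
\end{equation}
For $0\le s<1$, define
\[
B(s)=2+b+\eta+\frac s{1-s}-bs .
\]

\begin{theorem}\label{thm:entropy}
Fix a row of \eqref{eq:constants}, and let $c>0$ satisfy
\begin{equation}\label{eq:hyp}
h\le(2+b)c,\qquad c_\alpha\le c\ \text{ for simple }\alpha,\qquad c_\alpha\le\vartheta h\ \text{ for all other }\alpha\in\Phi^+ .
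\end{equation}
If $\delta\perp r^*$ and $s=\sqrt c\,|\delta|<1$, then $r^*-\delta\in\cC$ and
\begin{equation}\label{eq:entropy}
H(r^*-\delta)\ \ge\ H(r^*)+\frac{|\delta|^2}2-\int_0^syB(y)\,dy .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:const-props} and \eqref{eq:hyp}, we have $c_\alpha\le c$ for every root. Since $k_\alpha\ge1$, it follows that $|\lambda_\alpha|\le\sqrt c\,|\delta|$ for all $\delta\in\fa$. Thus $u$ is smooth on the open ball of radius $c^{-1/2}$, and $U(\tau)=\max_{|\delta|=\tau}u(\delta)$ is locally Lipschitz on $[0,c^{-1/2})$.

Let $\tau>0$ be a point where $U$ is differentiable, let $\delta$ be a maximizer, and put $s=\sqrt c\,\tau$. Then $\nabla u(\delta)=\mu\delta$ for some $\mu$. Moreover $U'(\tau)=\mu\tau$, because $U(z\tau)-u(z\delta)$ has a minimum at $z=1$. We claim that
\begin{equation}\label{eq:claim}
\nu=\mu+1<cB(s).
\end{equation}
Integrating this gives $U(\tau)+\tau^2/2\le\int_0^syB(y)\,dy$, which implies \eqref{eq:entropy}.

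Suppose that \eqref{eq:claim} fails. Write
\[
w=\frac s{1-s},\qquad e=\frac12-b,\qquad X=B(s)-(2+b)=w-bs+\eta ,
\]
and note that $X\ge(1-b)w+\eta$ and $-s\le w_\alpha\le w$. We estimate both sides of \eqref{eq:identity}. By Lemma \ref{lem:spectrum}, we have $\mu-P\ge\nu-h\ge cX$, so the left-hand side is at least $c^2X^2\tau^2$.

On the right-hand side, a root that is not simple contributes at most zero, because \eqref{eq:const-props} gives
\[
c_\alpha(5+2w_\alpha)\le\vartheta(2+b)c\,(5+2w)\le2c\big[2+b+(1-b)w\big]\le2\nu .
\]
For a simple root, the bracket in \eqref{eq:identity} is at most $2c(e+w_\alpha-X)$.

Next we use the fact that distinct simple roots have nonpositive inner products. If $S$ is the set of simple roots with $\langle\alpha,\delta\rangle>0$, then
\[
\sum_{\alpha\in S}\langle\alpha,\delta\rangle^2=\Big\langle\sum_{\alpha\in S}\langle\alpha,\delta\rangle\alpha,\ \delta\Big\rangle\le\Big(\sum_{\alpha\in S}\langle\alpha,\delta\rangle^2\Big)^{1/2}\tau ,
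\]
so this sum is at most $\tau^2$. The same holds for the simple roots with $\langle\alpha,\delta\rangle<0$. Since $e+w-X=e+bs-\eta>0$, we conclude from \eqref{eq:identity} that
\begin{equation}\label{eq:contra}
X^2\le2w^2(e+w-X)+\max_{0\le y\le s}2y^2(e-y-X).
\end{equation}

We show that this is impossible. Using $w(1-s)=s$, we compute
\[
X^2-2w^2(e+w-X)=b^2s^2+2\eta(w-bs)+2\eta w^2+\eta^2>b^2s^2+2\eta(1-b)s .
\]
For $0\le y\le s$ we have $X\ge(1-b)y+\eta$, and therefore
\[
2y^2(e-y-X)\le2y^2\big(e-\eta-(2-b)y\big)\le b^2y^2+2\eta(1-b)y .
\]
The last step holds because the quadratic $(2-b)y^2-(e-\eta-b^2/2)y+\eta(1-b)$ has nonpositive discriminant by \eqref{eq:const-props}. The two preceding displays contradict \eqref{eq:contra}, which proves \eqref{eq:claim}.
\end{proof}

\section{Calibrations}\label{sec:calibration}

The construction in this section is Lawlor's \cite{Lawlor}, written in the equivariant setting of \cite{HKT, OS} and in terms of differential forms. The new input is Theorem \ref{thm:entropy}, together with an explicit solution of the differential inequality that it leads to.

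\subsection{A differential inequality}

\begin{lemma}\label{lem:barrier}
Fix a row of \eqref{eq:constants}, and define $\phi:[0,1)\to[0,\pi/2)$ by
\[
\tan\phi(s)=\frac{s(p-qs)}{1-s^2}.
\]
Then for $0<s<1$,
\begin{equation}\label{eq:barrier}
\phi'(s)+sB(s)\cot\phi(s)\le\kappa-\varepsilon s^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\ell=p-qs$ and $Q=(1-s^2)^2+s^2\ell^2$, both positive on $[0,1]$. Then $\phi'=(p-2qs+ps^2)/Q$, so \eqref{eq:barrier} says that the polynomial
\[
F=\Lambda Q-\ell\,(p-2qs+ps^2),\qquad\text{where}\quad \Lambda=\ell\,(\kappa-\varepsilon s^2)-(1-s^2)B(s),
\]
is nonnegative. It has degree $7$ and a negative leading coefficient. Below we replace $s^7$ by $s^6$ and round coefficients down, which can only decrease $F$ on $[0,1]$.

In row I, we have
\[
\Lambda=3.261-1.84s+1.0274s^2-0.10016s^3,\qquad Q=1+1.24s^2-1.152s^3+1.1024s^4,
\]
and hence
\begin{align*}
F&\ge0.021-0.112s+1.626s^2-5.563s^3+6.988s^4-3.337s^5+1.137s^6\\
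&\ge(0.021-0.112s+0.15s^2)+s^2(1.196-3.883s+3.348s^2)\\
&\qquad+1.12\,s^2(1-s)^2(s-\tfrac12)^2 .
\end{align*}
In row II, we have
\[
\Lambda=3.078-1.5868s+1.24025s^2-0.26412s^3,\qquad Q=1+1.0625s^2-0.98s^3+1.0784s^4,
\]
and hence
\begin{align*}
F&\ge0.0155-0.1168s+1.291s^2-4.477s^3+6.192s^4-3.208s^5+1.311s^6\\
&\ge(0.0155-0.1168s+0.221s^2)+s^2(0.8025-2.872s+2.7145s^2)\\
&\qquad+1.07\,s^2(1-s)^2(s-\tfrac12)^2 .
\end{align*}
All four quadratics in parentheses have negative discriminant, so $F>0$ in both cases.
\end{proof}

\subsection{A criterion for minimizing area}

\begin{theorem}\label{thm:criterion}
Fix a row of \eqref{eq:constants}. Suppose that $N\ge N_0$ and that \eqref{eq:hyp} holds with
\begin{equation}\label{eq:c}
c=\frac{(N+1)^2}{\kappa^2N}.
\end{equation}
Then $\cK$ is area-minimizing.
\end{theorem}

\begin{proof}
Let $v(r)=\vol(G\cdot r)/\vol(M)$. We first construct a function $f$ on $\cC$ with $|\nabla f|\le v$.

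For nonzero $r\in\fa$, let $\theta$ be the angle between $r$ and $r^*$. When $\theta<\pi/2$, put $s=\sqrt{Nc}\,\tan\theta$. If $s<1$, we can write
\[
r=\frac{|r|\cos\theta}{\sqrt N}\,(r^*-\delta),\qquad\delta\perp r^*,\qquad\sqrt c\,|\delta|=s .
\]
Here $\cos^N\theta=(1+|\delta|^2/N)^{-N/2}\ge e^{-|\delta|^2/2}$. Theorem \ref{thm:entropy} therefore shows that $r\in\cC$ and
\begin{equation}\label{eq:v}
v(r)\ge|r|^N\exp\Big(-\int_0^syB(y)\,dy\Big).
\end{equation}
Define $g$ on $0\le s<1$ by
\[
g(0)=1,\qquad \frac{d\log g}{d\theta}=-(N+1)\tan\phi(s),
\]
with $\phi$ as in Lemma \ref{lem:barrier}. Since $\tan\phi$ has a pole at $s=1$, we have $g\to0$ there. Set $f(r)=|r|^{N+1}g(s)/(N+1)$ where $s<1$, and $f=0$ elsewhere. Then $f$ is continuous, and it is $C^1$ where it is positive, with $|\nabla f|=|r|^Ng/\cos\phi$.

The assumption $N\ge N_0$ gives $\kappa^3/(N+1)^2\le\varepsilon$. By \eqref{eq:c}, it follows that
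\[
(N+1)\frac{d\theta}{ds}=\frac{\kappa}{1+\kappa^2s^2/(N+1)^2}\ge\kappa-\varepsilon s^2 .
\]
Lemma \ref{lem:barrier} now yields
\[
\frac d{ds}\log\frac g{\cos\phi}=\tan\phi\,\Big(\phi'-(N+1)\frac{d\theta}{ds}\Big)\le-sB(s).
\]
Integrating and comparing with \eqref{eq:v}, we get $|\nabla f|\le v$ wherever $f>0$.

Extend $f$ and $v$ to $G$-invariant functions. On the open set $G\cdot\cC$, let $\Pi$ be the equivariant map to $M$ that sends $\cC$ to $r^*/\sqrt N$, and let $\omega$ be the pullback under $\Pi$ of the volume form of $M$. This form is closed. It vanishes on contraction with vectors normal to the orbits, and it has norm $1/v$.

For small $\epsilon>0$, the form $\zeta=\max(f-\epsilon,0)\,\omega$ is supported in a closed subset of $E$ contained in $G\cdot\cC$. It therefore extends by zero to a locally Lipschitz form on $E$. Almost everywhere, $|d\zeta|$ equals either $0$ or $|\nabla f|/v\le1$. Let $T$ be a compactly supported integral current with boundary $M$. Applying Stokes' theorem to mollifications of $\zeta$ and passing to the limit, we obtain
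\[
\operatorname{mass}(T)\ge\int_M\zeta=\Big(\frac1{N+1}-\epsilon\Big)\vol(M).
\]
As $\epsilon\to0$, the right-hand side tends to the area of $\cK$ inside the unit ball.
\end{proof}

\begin{corollary}\label{cor:nine}
If $\sigma\ge9$, then $\cK$ is area-minimizing.
\end{corollary}

\begin{proof}
We use row I. By \eqref{eq:sigma}, we have $c>N/9\ge h/2$, so \eqref{eq:hyp} follows from Lemma \ref{lem:walls}. If $h\ge5$, then $N\ge9h/2>20$. If $h=4$, the type is $A_3$ with multiplicity $4$, and $N=24$.
\end{proof}

\section{Classification}\label{sec:classification}

\subsection{The borderline cases}

It remains to consider $\sigma=8$, that is, $N=4h$. Here the bound $c_\alpha\le h/2$ is not enough, and we use the description of $r^*$ by zeros of orthogonal polynomials.

\begin{proposition}\label{prop:eight}
If $\sigma=8$ and the type is not $E_8$, then $\cK$ is area-minimizing.
\end{proposition}

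\begin{proof}
By Table \ref{tab:mult}, there are twelve cases. They are listed below, with the row of \eqref{eq:constants} that we use, an upper bound $\bar c$ for $c_\alpha$ over the simple roots, and the value \eqref{eq:c} of $c$, rounded down.
\[
\begin{array}{llcccc}
\text{type}&\text{multiplicities}&N&\text{row}&\bar c&c\\ \hline
A_4&2&20&\mathrm{I}&2.230&2.450\\
B_3&(1,6)&24&\mathrm{I}&2.848&2.893\\
D_4&2&24&\mathrm{I}&2.892&2.893\\
B_4&(1,5)&32&\mathrm{I}&3.661&3.781\\
B_4&(2,2)&32&\mathrm{I}&3.648&3.781\\
A_8&1&36&\mathrm{II}&3.851&4.061\\
B_5&(1,4)&40&\mathrm{II}&4.476&4.488\\
B_6&(1,3)&48&\mathrm{II}&5.295&5.342\\
F_4&(2,2)&48&\mathrm{II}&5.085&5.342\\
B_7&(1,2)&56&\mathrm{II}&6.134&6.196\\
D_8&1&56&\mathrm{II}&6.134&6.196\\
B_8&(1,1)&64&\mathrm{II}&6.912&7.050
\end{array}
\]
In every case $N\ge N_0$ and $\bar c<c$. The third condition in \eqref{eq:hyp} follows from Lemma \ref{lem:walls}. Since $N=4h$, the first condition reads $4(2+b)(1+1/N)^2\ge\kappa^2$. This holds for $N\le32$ in row I, and for $N\le64$ in row II. By Theorem \ref{thm:criterion}, it only remains to justify the column $\bar c$.

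Multiplying all multiplicities by a constant does not change the numbers $c_\alpha$, so we may assume that the smallest multiplicity is $1$. We use Sturm's comparison theorem: consecutive zeros of a nonzero solution of $y''+Vy=0$ are at least $\pi/\sqrt{\bar V}$ apart if $V\le\bar V$ between them. The facts about orthogonal polynomials that we need can be found in \cite[Chapters V and VI]{Szego}.

\medskip
\noindent\textit{(i) Type $A_d$.} The coordinates of $r^*$ are the zeros of the Hermite polynomial $H_{d+1}$, for the weight $e^{-x^2}$. The function $e^{-x^2/2}H_{d+1}(x)$ solves the above equation with $V=2d+3-x^2$. For $\alpha=(e_i-e_{i+1})/\sqrt2$, this gives
\[
c_\alpha=\frac2{(r_i^*-r_{i+1}^*)^2}\le\frac{2(2d+3)}{\pi^2}.
\]

\medskip
\noindent\textit{(ii) Type $B_d$ with multiplicities $(1,n+1)$.} The coordinates of $r^*$ are the positive zeros of $x^{n+1/2}e^{-x^2/2}L_d^{(n)}(x^2)$, for which
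\[
V=4d+2n+2-x^2-\frac{n^2-1/4}{x^2}.
\]
For $n\ge1$ and $\alpha=(e_i-e_{i+1})/\sqrt2$, we obtain
\[
c_\alpha\le\frac2{\pi^2}\Big(4d+2n+2-\sqrt{4n^2-1}\Big).
\]
For $n=0$, we have $V\le4d+2$ when $x^2\ge1/2$. The two smallest zeros of $L_4^{(0)}$ are $0.322547\ldots$ and $1.745761\ldots$, and those of $L_8^{(0)}$ are $0.170279\ldots$ and $0.903701\ldots$ \cite[Table 25.9]{AS}. The gap nearest the origin therefore gives $c_\alpha<3.53$ for $d=4$, and $c_\alpha<6.912$ for $d=8$. All other gaps give $c_\alpha\le2(4d+2)/\pi^2$.

For the remaining simple root $e_d$, Vieta's formulas for the three lowest coefficients of $L_d^{(n)}$ give
\[
c_{e_d}^2\le\sum_i\frac{(n+1)^2}{(r_i^*)^4}=\frac{d(d+n+1)}{n+2},
\]
which is less than $\bar c^{\,2}$ in each case.

\medskip
\noindent\textit{(iii) Type $D_d$.} Here $r_d^*=0$, and the other coordinates form the equilibrium of type $B_{d-1}$ with multiplicities $(1,2)$. The two simple roots $(e_{d-1}\pm e_d)/\sqrt2$ have $c_\alpha=2/(r_{d-1}^*)^2$. So the bounds in (ii) apply, with $d-1$ in place of $d$ and $n=1$.

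\medskip
\noindent\textit{(iv) Type $F_4$.} The isometry that reverses the order of the simple roots $\alpha_1,\dots,\alpha_4$ preserves $H$, and hence fixes $r^*$. Its fixed plane meets $\cC$ in a sector of angle $\pi/8$. The $24$ reflecting hyperplanes cut this plane in $8$ equally spaced lines, which lie alternately in four and in two of the hyperplanes. Let $\theta$ be the angle measured from the line $\alpha_2=\alpha_3=0$. On the plane we then have
\[
e^{H}=\mathrm{const}\cdot|r|^{24}\sin^4(4\theta)\cos^2(4\theta),
\]
so $r^*$ is given by $|r^*|^2=24$ and $\tan4\theta=\sqrt2$. The projections of $\alpha_2$ and $\alpha_1$ to the plane have lengths $\sin(\pi/8)$ and $1/\sqrt2$. Therefore
\[
a_{\alpha_2}=a_{\alpha_3}=\sqrt{24}\,\sin\frac\pi8\,\sin\theta>0.44347,\qquad a_{\alpha_1}=a_{\alpha_4}=\sqrt{12}\,\sin\Big(\frac\pi8-\theta\Big)>0.53,
\]
which gives $c_\alpha<5.085$.
\end{proof}

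Since area-minimizing cones are stable, Proposition \ref{prop:unstable}, Corollary \ref{cor:nine} and Proposition \ref{prop:eight} together prove our main result.

\begin{theorem}\label{thm:main}
Let $\cK$ be the cone over the minimal principal isotropy orbit of an irreducible symmetric space of rank at least three. Assume that the space is not the one of type $E_8$ with multiplicity $1$. Then the following are equivalent:
\begin{enumerate}
\item $\cK$ is area-minimizing;
\item $\cK$ is stable;
\item the multiplicities of the simple roots add up to at least $8$.
\end{enumerate}
\end{theorem}

\subsection{Cones of matrices}

For real $d\times m$ matrices with $m>d$, we have $\sigma=(d-1)+(m-d)=m-1$. This answers the question posed in the introduction.

\begin{corollary}\label{cor:laguerre}
Let $3\le d<m$. The Laguerre cone $\cK_{d,m}$ is area-minimizing if $m\ge9$, and unstable if $m\le8$.
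\end{corollary}

The ordinary finite free heat flow has Hermite polynomials as its self-similar solution, and Theorem \ref{thm:main} covers these as well.

\begin{corollary}\label{cor:hermite}
Let $j\ge4$, and consider the cone of traceless self-adjoint $j\times j$ matrices whose eigenvalues are a nonnegative multiple of the zeros of the Hermite polynomial $H_j$. Over $\R$ it is area-minimizing exactly when $j\ge9$, over $\mathbb C$ exactly when $j\ge5$, and over the quaternions for all $j\ge4$.

In a compact simple Lie algebra of rank $d\ge3$, the cone over the adjoint orbit of largest volume in the unit sphere is area-minimizing exactly when $d\ge4$.
\end{corollary}

\begin{proof}
In the first three cases $\sigma$ equals $j-1$, $2(j-1)$ and $4(j-1)$, respectively. For an adjoint representation, all multiplicities are $2$ and $\sigma=2d$.
\end{proof}

\begin{remark}
The equivalence of (1) and (2) in Theorem \ref{thm:main} fails in rank two, as Lawlor's example $\cK_{2,8}$ shows. For that cone $N=14$ and $h=4$, so $N$ lies in the window $4h-2\le N<4h$, where the variation in Proposition \ref{prop:unstable} does not decrease area. In rank at least three, the proof of that proposition shows that this window contains no examples.
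\end{remark}

\begin{remark}
The case excluded from Theorem \ref{thm:main} is a cone of dimension $121$ in the half-spin representation of $\mathrm{Spin}(16)$ on $\R^{128}$. It has $\sigma=8$, and the variation in Proposition \ref{prop:unstable} does not destabilize it. However, $N=120$ is too large for the first condition in \eqref{eq:hyp} to hold in either row of \eqref{eq:constants}. We expect this cone to be area-minimizing, but we have not proved it.
\end{remark}

\end{document}
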